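\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite,hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Kb}{K_{\beta}}
\newcommand{\mK}{\overline{K}}
\newcommand{\mP}{\overline{P}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for Distributed SGD\\ with Iterative Pre-Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Iteratively Pre-conditioned Stochastic Gradient-descent (IPSG) method of Chakrabarti, Gupta and Chopra~\cite{ipsg} for distributed linear least squares. Their main theorem states that the mean-square error decreases linearly until it reaches an explicit level. As printed, the theorem is false: there are admissible parameters for which the error grows exponentially for every small stepsize. We prove a corrected version, with all three conclusions and the original formulas for the rate and the offset. It needs one more restriction on the pre-conditioner's stepsize, takes the one-step inequality in total expectation, and excludes a degenerate scalar case. We show that none of these changes can be dropped. The proof is short and uses no external convergence result. Its main step is a single induction, which allows the random pre-conditioner to be replaced by its mean.
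\end{abstract}

\section{INTRODUCTION}

In distributed linear regression, $m$ agents fit a common model with the help of a server. Agent $i$ holds $n$ data points, which form the rows of $A^i\in\R^{n\times d}$ and $B^i\in\R^n$. The task is to find
\begin{align}
x^*\in\arg\min_{x\in\R^d}F(x),\qquad F(x)=\frac{1}{2mn}\sum_{i=1}^m\norm{A^ix-B^i}^2. \label{eqn:opt}
\end{align}
The IPSG method~\cite{ipsg} is a variant of stochastic gradient descent (SGD) for~\eqref{eqn:opt}. It multiplies each stochastic gradient by a {\em pre-conditioner} matrix that is learned from the same samples. The pre-conditioner is therefore correlated with both the current gradient and the current estimate, and any convergence proof must control these two correlations.

The only proof of Theorem~1 of~\cite{ipsg} that we know is the original one. It combines three separate convergence estimates for the pre-conditioner, one of which is imported from~\cite{needell}. Three of its steps are invalid (see Appendix~A.5 of the arXiv version, which is the version discussed throughout). For Part~(ii), a bound on the mean of the pre-conditioner is applied to its sample paths. For Part~(i), a ratio is shown to be positive where it must exceed one. For Part~(iii), the limit of a recursion $u\mapsto R_1u+R_2$ is bounded by $R_2$ instead of $R_2/(1-R_1)$.

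The closest techniques come from stochastic approximation with Markovian noise, and we borrow its basic principle that a slowly moving iterate is almost uncorrelated with rapidly mixing noise. Srikant and Ying~\cite{srikant}, and Mitra~\cite{mitra} in a simpler inductive proof, condition on the state one mixing time earlier. Their one-step inequalities thus start only after that time. Another route adds a correction obtained from the Poisson equation; see, e.g.,~\cite{haque}. We instead bound the correlation through its own one-step recursion, which works from $t=0$. This is close in spirit to the moment recursions of Hu and Syed~\cite{hu}. The bias caused by using one sample for both the gradient and the pre-conditioner is known for other optimizers~\cite{nayak}, as is its ability to cause divergence~\cite{prefira}.

Section~\ref{sec:algo} recalls the method, Section~\ref{sec:conv} states the theorem, and Section~\ref{sec:ex} gives the counterexamples. The proof is in Appendix~\ref{sec:proofs}.

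\subsection{Summary of Our Contributions}

\begin{enumerate}[(i)]
\item We give a short, self-contained proof of the following result, stated precisely as Theorem~\ref{thm:main}.
\begin{theorem*}[{\it informal}]
Let $d\geq2$ and let~\eqref{eqn:opt} have a unique solution. Whenever the rate given in~\cite{ipsg} can be made less than one, IPSG with a small stepsize converges linearly in mean square, at that rate, to a neighborhood of $x^*$.
\end{theorem*}
About the pre-conditioner, the error bounds use only that it is bounded and follows a contracting affine recursion.
\item We show by small examples that the original statement fails without our corrections.
\end{enumerate}

\section{THE IPSG METHOD}
\label{sec:algo}

Stack the $N=mn$ data points into $A\in\R^{N\times d}$ and $B\in\R^N$. The method has three positive parameters $\alpha,\beta,\delta$. It starts from any estimate $x(0)\in\R^d$ and any pre-conditioner $K(0)\in\R^{d\times d}$.

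\subsection{Steps in Each Iteration $t$}

\begin{itemize}
\item {\em Step 1:} Every agent samples one of its data points, and the server samples one agent, all uniformly. The selected point $(a_t,b_t)$ is thus a uniform row of $(A,B)$, independent of the past. Write
\[
M(t)=a_t^Ta_t,\qquad P(t)=I-\alpha\left(M(t)+\beta I\right),\qquad g(t)=a_t^T\left(a_tx(t)-b_t\right).
\]
\item {\em Step 2:} From the selected agent's message, the server computes
\begin{align}
K(t+1)=P(t)K(t)+\alpha I,\qquad x(t+1)=x(t)-\delta K(t+1)g(t). \label{eqn:update}
\end{align}
\end{itemize}

\section{CONVERGENCE ANALYSIS}
\label{sec:conv}

\subsection{Notation and Assumptions}

\begin{itemize}
\item Norms are Euclidean for vectors and spectral for matrices. The symbol $\E$ denotes total expectation.
\item Let $H=A^TA/N=\E M(t)$. Its largest and smallest eigenvalues are $h_1$ and $h_d$, written $s_1/N$ and $s_d/N$ in~\cite{ipsg}. Let $\Kb=(H+\beta I)^{-1}$.
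\item Let $W(t)=M(t)-H$, and let $C_1=\max_a\norm{a^Ta-H}$, where $a$ ranges over the rows of $A$.
\item Let $z(t)=x(t)-x^*$ and $u(t)=\E\norm{z(t)}^2$. Given the past, $g(t)$ has mean $\nabla F(x(t))=Hz(t)$.
\end{itemize}

\begin{assumption}\label{asp:rank}
The matrix $H$ is positive definite.
\end{assumption}

\begin{assumption}\label{asp:var}
The constants $V_1,V_2\geq0$ are such that, for a uniform row $(a,b)$ of $(A,B)$ and every $x\in\R^d$,
\[
\E\norm{a^T(ax-b)-\nabla F(x)}^2\leq V_1+V_2\norm{\nabla F(x)}^2.
\]
\end{assumption}

In~\cite{ipsg}, the variance bound is stated agent by agent but used in the pooled form above. The pooled form does not restrict the data. Its left side is quadratic in $x$, so under Assumption~\ref{asp:rank} it holds once $V_1$ and $V_2$ are large enough.

\subsection{Main Theorem}

Apart from the abbreviations $\varepsilon,\kappa,\Theta$ and $\gamma$, the quantities below are those of~\cite{ipsg}.

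\begin{itemize}
\item Let $L=\beta+\max_a\norm{a}^2$ and $\overline\alpha=\min\{1/h_d,\,1/L,\,2/(h_1+\beta)\}$. Since $h_1+\beta\leq L$, we have $\overline\alpha=1/L$.
\item Let $\mP=I-\alpha(H+\beta I)$ and $\varrho=\norm{\mP}$, and set
\[
\varepsilon(t)=\varrho^t\norm{K(0)-\Kb},\qquad \kappa(t)=\norm{\Kb}+\varepsilon(t).
\]
\item For constants $E_1\geq\sqrt{V_1N}$ and $E_2\geq\sqrt{V_2N}$, let
\[
C_5(t)=2C_1E_2h_1\kappa(t),\quad C_6(t)=2h_d\norm{\Kb}-2h_1\varepsilon(t+1),\quad C_7(t)=2C_1E_1\kappa(t).
\]
\item The {\em rate} and the {\em offset} are
\begin{align*}
R_1(t)&=1+\delta^2\left(\tfrac12+(V_2+1)Nh_1^2\,\Theta(t)\right)+\alpha\delta C_5(t)-\delta C_6(t),\\
R_2(t)&=\delta^2V_1N\,\Theta(t)+\tfrac12\alpha^2C_7(t)^2.
\end{align*}
The sequence $\Theta(t)$ is written out in Appendix~\ref{sub:notations}. We use only that it is non-negative and has a finite limit $\Theta(\infty)$ that does not depend on $\delta$ or $K(0)$.
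\item Finally, define the {\em margin}
\[
\gamma=\norm{\Kb}\left(h_d-\alpha C_1h_1\sqrt{V_2N}\right).
\]
It is positive for all small $\alpha$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asp:rank} and~\ref{asp:var} hold, and let $\beta>0$, $0<\alpha<\overline\alpha$ and $C_1>0$. If $\gamma>0$, then with
\begin{align}
E_1=\sqrt{V_1}\,\max\{\sqrt N,\,1/\gamma\},\qquad E_2=\sqrt{V_2N}, \label{eqn:E}
\end{align}
the following hold for every sufficiently small $\delta>0$.
\begin{enumerate}[(i)]
\item There is a finite $T$ such that $0<R_1(t)<1$ for all $t\geq T$.
\item For every $t\geq0$,
\[
\E\norm{z(t+1)}^2\leq R_1(t)\,\E\norm{z(t)}^2+R_2(t).
\]
\item For every $x(0)$ and $K(0)$, the limit below exists, and
\[
\lim_{t\to\infty}\E\norm{z(t)}^2\leq2\alpha^2\left(C_1E_1\norm{\Kb}\right)^2.
\]
\end{enumerate}
The threshold on $\delta$ does not depend on $x(0)$, and in (i) and (iii) it does not depend on $K(0)$.

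Moreover, for any $\delta>0$ and any $\gamma$, inequality (ii) holds along every sample path, without expectations, if $E_1$ and $E_2$ are chosen large enough in terms of $\delta$ and $K(0)$.
\end{theorem}

The proof is given in Appendix~\ref{prf:main}. The theorem compares with Theorem~1 of~\cite{ipsg} as follows.

\begin{itemize}
\item The formulas for $R_1$ and $R_2$ are unchanged. The original bound in (iii) has the further term $\delta^2V_1N\Theta(\infty)\geq0$, so it follows from ours. If $V_1=0$, then $R_2(t)=0$ and the mean-square error tends to zero linearly.
\item The hypothesis $\gamma>0$ is new, and it is exactly the condition under which (i) can hold. Indeed, every $E_2\geq\sqrt{V_2N}$ gives $C_6(t)-\alpha C_5(t)\leq2\gamma$. So $\gamma\leq0$ forces $R_1(t)>1$ for all $t$ and $\delta$. Without this hypothesis the method can even diverge (Section~\ref{sub:alpha}).
\item The original (ii) is worded conditionally on $x(t)$ and $K(t)$. Taken alone, that version follows from the last sentence of the theorem. In general, however, it cannot hold together with (i) (Section~\ref{sub:cond}).
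\item Part (iii) needs both a small $\delta$ and $C_1>0$ (Section~\ref{sub:rest}). The latter is automatic for $d\geq2$, because $C_1=0$ would force $H=a^Ta$ to have rank one.
\item Our proofs of (ii) and (iii) do not use the terms containing $\Theta$. Those terms may therefore also be evaluated with the agent-wise variance constants of~\cite{ipsg}.
\end{itemize}

\section{COUNTEREXAMPLES}
\label{sec:ex}

Each example has a single agent, so the two forms of Assumption~\ref{asp:var} coincide. Giving the same data to several agents produces the same iterates.

\subsection{Divergence with $\alpha<\overline\alpha$}
\label{sub:alpha}

Let $A$ have the eight rows $(1,\pm e_j^T)$, where $e_1,\ldots,e_4$ is the standard basis of $\R^4$. Let $B=0$, $\beta=1/4$ and $\alpha=3/7$, which is less than $\overline\alpha=4/9$. Then $x^*=0$, we may take $V_1=0$, and
\[
H=\diag\left(1,\tfrac14I_4\right),\qquad \Kb=\diag\left(\tfrac45,2I_4\right).
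\]
Every row satisfies $a\Kb a^T=14/5$. Hence $\E[W(t)\Kb W(t)]=\frac{14}5H-H\Kb H=\diag(2,\frac{23}{40}I_4)$, and
\[
D:=\Kb H-\alpha\,\E[W(t)\Kb W(t)]=\diag\left(-\tfrac2{35},\tfrac{71}{280}I_4\right).
\]
Start from $x(0)=(1,0,0,0,0)^T$ and $K(0)=\Kb$, so that $\E K(t)=\Kb$ for all $t$. As in Chetaev's instability criterion, we follow an indefinite form: let $Q=\diag(1,-I_4)$ and $\phi(t)=\E[z(t)^TQz(t)]$. Then $-QD\succeq\frac2{35}I$. Since $g(t)-Hz(t)=W(t)z(t)$, identity~\eqref{eqn:drift} of the appendix gives, for small $\delta$,
\[
\phi(t+1)=\phi(t)-2\delta\,\E[z(t)^TQDz(t)]+O(\delta^2u(t))\geq\phi(t)+\tfrac{\delta}{10}u(t).
\]
As $u(t)\geq\phi(t)$ and $\phi(0)=1$, it follows that $u(t)\geq(1+\delta/10)^t$. So the original Part~(iii) fails for every small $\delta$, whatever $E_1$ and $E_2$ are.

\subsection{The Conditional Form of Part (ii)}
\label{sub:cond}

Let $A$ have the rows $(1,0)$ and $(1,1)$. Let $B=0$, $\beta=1/9$ and $K(0)=\diag(0.9,\,9)$, and take any $\alpha>0$ and $0<\delta\leq1$. With probability $2^{-t}$, the first $t$ samples all equal the first row. In that event,
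\[
K(t)=K(0),\qquad z(t)=\diag(1-0.9\delta,\,1)^t\,x(0).
\]
For any $\lambda\in\R$, we can thus choose $x(0)$ so that $z(t)=\lambda(2,-1)^T$ in this event. Then $z(t)^TK(t+1)g(t)$ equals $3.6\lambda^2$ if the next sample is the first row, and $-(7.2+8.1\alpha)\lambda^2$ otherwise. Consequently,
\[
\E\left[\norm{z(t+1)}^2\,\middle|\,x(t),K(t)\right]\geq(5+3.6\delta)\lambda^2=(1+0.72\delta)\norm{z(t)}^2.
\]
The quantities $R_1(t)$ and $R_2(t)$ do not depend on $x(0)$. Letting $\lambda\to\infty$, we see that the conditional form of (ii) forces $R_1(t)>1$ for every $t$, which contradicts (i).

\subsection{Large Stepsizes and the Case $C_1=0$}
\label{sub:rest}

Let $A=I_2$, $B=0$, $K(0)=I/(1+\beta)$ and $\alpha<\overline\alpha$. By induction, $K(t)$ is diagonal with entries at least $1/(1+\beta)$. If $\delta\geq3(1+\beta)$, each iteration multiplies the sampled coordinate of $z(t)$ by a number that is at most $-2$. Hence $u(t)\geq(5/2)^tu(0)$, and (iii) fails.

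Next, let $d=1$, with the two data points $(a,b)=(1,\pm1)$, and let $K(0)=k=1/(1+\beta)$. Then $C_1=0$, $K(t)=k$, and $u(t+1)=(1-\delta k)^2u(t)+\delta^2k^2$. For small $\delta$, the limit is $\delta k/(2-\delta k)$. This exceeds the original bound in (iii), which here is a constant times $\delta^2$.

\section{SUMMARY}

We have proved the convergence theorem for IPSG, in corrected form, on the whole range of $\alpha$ where its stated rate can be less than one. The correlation of the pre-conditioner with the estimate contributes only a term of order $\delta^2$ to each step. Its correlation with the current gradient contributes a term of order $\alpha\delta$. The second term sets the size of the limiting neighborhood, and it can cause divergence when $\alpha$ is only required to be below $\overline\alpha$.

\appendix
\section{PROOFS}
\label{sec:proofs}

We write $O(X)$ for a quantity whose norm is at most $cX$. The constant $c>0$ may change from one argument to the next. It depends only on the data, $V_1$, $V_2$, $\alpha$, $\beta$ and $\max\{\norm{K(0)},2/\beta\}$, and never on $t$, $\delta$ or $x(0)$. ``Small $\delta$'' means that $\delta$ lies below a threshold in $(0,1]$ that depends only on the same quantities.

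\subsection{Preliminary Results}

\noindent{\bf (a)} Since $\alpha<1/L$, we have $0\preceq P(t)\preceq(1-\alpha\beta)I$. Hence $\varrho<1$, and~\eqref{eqn:update} gives
\begin{align}
\norm{K(t+1)}\leq(1-\alpha\beta)\norm{K(t)}+\alpha. \label{eqn:Kbound}
\end{align}
So $K(t)=O(1)$ on every sample path. The mean $\mK(t)=\E K(t)$ satisfies $\mK(t+1)=\mP\,\mK(t)+\alpha I$, a recursion whose fixed point is $\Kb$. Therefore
\begin{align}
\norm{\mK(t)-\Kb}\leq\varepsilon(t),\qquad\norm{\mK(t)}\leq\kappa(t). \label{eqn:mean}
\end{align}
The fluctuation $\Delta(t)=K(t)-\mK(t)$ is $O(1)$, and subtracting the two recursions gives
\begin{align}
\Delta(t+1)=P(t)\Delta(t)-\alpha W(t)\mK(t),\qquad\Delta(0)=0. \label{eqn:Delta}
\end{align}

\noindent{\bf (b)} Append a constant coordinate to the error, and let
\[
w(t)=\left(z(t),\sqrt{V_1}\right)\in\R^{d+1},\qquad U(t)=\E\norm{w(t)}^2=u(t)+V_1.
\]
We have $g(t)=M(t)z(t)+a_t^T(a_tx^*-b_t)$. If $V_1=0$, the last term vanishes, by Assumption~\ref{asp:var} at $x^*$. So in all cases $g(t)=G(t)w(t)$, where the matrix $G(t)$ depends only on the row sampled at time $t$. There are finitely many rows, and so, for every $\delta>0$,
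\begin{align}
w(t+1)-w(t)=O(\delta\norm{w(t)}). \label{eqn:slow}
\end{align}

\noindent{\bf (c)} Put $x=x^*+\lambda v$ in Assumption~\ref{asp:var} and let $\lambda\to\infty$. This gives $\E\norm{W(t)v}^2\leq V_2\norm{Hv}^2$ for all $v$. Thus the data $(A,0)$ satisfy the assumption with constants $0$ and $V_2$. Also, $C_1>0$ implies $V_2>0$ and $N\geq2$.

\subsection{Notations}
\label{sub:notations}

For completeness, with $\widetilde K=K(0)-\Kb$, the sequence that appears in $R_1$ and $R_2$ is
\[
\Theta(t)=dC_3+\norm{\Kb}^2+2C_2\norm{\Kb}\sum_{j=0}^t\rho^j+\|\widetilde K\|_F^2\,\mu^{t+1}+2\norm{\Kb}\|\widetilde K\|\,\rho^{t+1}.
\]
Here $\rho=\E\norm{P(0)}$ and $\mu=1-2\alpha h_d(1-\alpha L)$ lie in $[0,1)$, and
\[
C_2=\alpha\norm{\Kb}\E\norm{W(0)},\qquad C_3=\frac{\alpha\max_{j\leq d}\E\norm{W(0)\Kb e_j}^2}{h_d(1-\alpha L)},
\]
with $e_j$ the standard basis vectors of $\R^d$. These formulas are not needed below.

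\subsection{Decorrelation of the Pre-Conditioner Matrix}

The next lemma says that the pre-conditioner is nearly uncorrelated with every quadratic function of the error. It does not require $\gamma>0$.

\begin{lemma}\label{lem:dec}
For small $\delta$, all $t\geq0$ and all $p,q\in\{1,\ldots,d+1\}$,
\[
\Gamma_{pq}(t):=\E\left[w_p(t)w_q(t)\Delta(t)\right]=O(\delta U(t)).
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:dec}}

By~\eqref{eqn:slow}, one iteration changes $w_pw_q$ and $\norm{w}^2$ by $O(\delta\norm{w(t)}^2)$. By~\eqref{eqn:Delta}, the bounded matrix $\Delta(t+1)$ has mean $\mP\Delta(t)$ given the past. Hence $\Gamma_{pq}(t+1)=\mP\,\Gamma_{pq}(t)+O(\delta U(t))$, and there is a constant $c$ with
\[
\norm{\Gamma_{pq}(t+1)}\leq\varrho\norm{\Gamma_{pq}(t)}+c\delta U(t),\qquad U(t+1)\geq(1-c\delta)U(t).
\]
Let $C=2c/(1-\varrho)$ and $\delta\leq1/C$, so that $1-c\delta\geq(1+\varrho)/2$. If $\norm{\Gamma_{pq}(t)}\leq C\delta U(t)$, then
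\[
\norm{\Gamma_{pq}(t+1)}\leq(\varrho C+c)\,\delta U(t)=C\delta\,\frac{1+\varrho}2\,U(t)\leq C\delta U(t+1).
\]
Since $\Gamma_{pq}(0)=0$, the lemma follows by induction. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{prf:main}

When the time argument of a quantity is omitted, it is $t$.

\subsubsection{Proof of Part (ii) of Theorem~\ref{thm:main}}

\noindent{\bf Step I:} We replace the pre-conditioner by its mean. Let $Q$ be symmetric with $\norm{Q}\leq1$. The theorem needs only $Q=I$, and Section~\ref{sub:alpha} uses another choice. By~\eqref{eqn:update} and~\eqref{eqn:slow},
\[
z(t+1)^TQz(t+1)=z^TQz-2\delta z^TQK(t+1)g+O(\delta^2\norm{w}^2).
\]
By~\eqref{eqn:Delta}, $K(t+1)=\mK(t+1)-\alpha W\mK(t)+P\Delta$. The pair $(P,G)$ is independent of $(w,\Delta)$, so Lemma~\ref{lem:dec} bounds the contribution of the last summand:
\[
\E\left[z^TQP\Delta Gw\right]=\sum_{p=1}^d\sum_{q=1}^{d+1}\E\left[(QP\,\Gamma_{pq}\,G)_{pq}\right]=O(\delta U).
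\]
Given the past, $g$ has mean $Hz$ and $W$ has mean zero. Thus, for small $\delta$ and whatever the sign of $\gamma$,
\begin{align}
\E\left[z(t+1)^TQz(t+1)\right]={}&\E\left[z^TQz\right]-2\delta\,\E\left[z^TQ\mK(t+1)Hz\right]\nonumber\\
&+2\alpha\delta\,\E\left[z^TQW\mK(t)(g-Hz)\right]+O(\delta^2U). \label{eqn:drift}
\end{align}

\noindent{\bf Step II:} We take $Q=I$ and bound the two terms of order $\delta$. The matrix $\Kb H$ is symmetric, with smallest eigenvalue $h_d/(h_d+\beta)=h_d\norm{\Kb}$. So~\eqref{eqn:mean} gives
\[
2\,\E\left[z^T\mK(t+1)Hz\right]\geq C_6u.
\]
Let $\eta(t)=\alpha C_1\kappa(t)\sqrt{V_1}$. By~\eqref{eqn:mean}, the Cauchy--Schwarz inequality and Assumption~\ref{asp:var},
\[
2\alpha\,\E\left[z^TW\mK(t)(g-Hz)\right]\leq2\alpha C_1\kappa\sqrt u\sqrt{V_1+V_2h_1^2u}\leq2\eta\sqrt u+\frac{\alpha C_5}{\sqrt N}\,u.
\]
The remainder in~\eqref{eqn:drift} is at most $c\delta^2(u+V_1)$. By (c) and $\kappa\geq\norm{\Kb}$, the number $\alpha C_5(1-1/\sqrt N)$ is bounded below by a positive constant, so it exceeds $c\delta$ for small $\delta$. Therefore
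\begin{align}
u(t+1)\leq\left(1+\alpha\delta C_5-\delta C_6\right)u+2\delta\eta\sqrt u+c\delta^2V_1. \label{eqn:key}
\end{align}

\noindent{\bf Step III:} We have $2\delta\eta\sqrt u\leq\frac12\delta^2u+2\eta^2$, and $c\delta^2V_1\leq2\eta^2$ for small $\delta$. So~\eqref{eqn:key} gives $u(t+1)\leq R_1u+4\eta^2$. Since $4\eta^2\leq2N\eta^2\leq\frac12\alpha^2C_7^2\leq R_2$, Part (ii) follows.

For the last sentence of the theorem, let $\delta>0$ be arbitrary. By~\eqref{eqn:slow}, every sample path satisfies $\norm{z(t+1)}^2\leq(1+c\delta)^2(\norm{z}^2+V_1)$. This suffices because, as $C_1>0$, both $\inf_tR_1(t)$ and $\inf_tR_2(t)$ tend to infinity when $E_1,E_2\to\infty$. \qed

\subsubsection{Proof of Part (i) of Theorem~\ref{thm:main}}

With $E_2$ as in~\eqref{eqn:E}, the definitions give
\begin{align}
0\leq2\gamma-\left(C_6(t)-\alpha C_5(t)\right)=O(\varrho^t). \label{eqn:margin}
\end{align}
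Hence $R_1(t)$ tends to $1-2\gamma\delta+\delta^2\left(\frac12+(V_2+1)Nh_1^2\Theta(\infty)\right)$. This number does not depend on $K(0)$, and it lies in $(0,1)$ for small $\delta$. \qed

\subsubsection{Proof of Part (iii) of Theorem~\ref{thm:main}}

By~\eqref{eqn:Kbound}, $\norm{K(t)}\leq2/\beta$ from some deterministic time onward. After conditioning on the finitely many histories up to that time, we may assume that this holds from $t=0$. The threshold on $\delta$ is then independent of $K(0)$.

\medskip
\noindent{\bf Step I:} We prove the bound. Insert $2\eta\sqrt u\leq\gamma u+\eta^2/\gamma$ in~\eqref{eqn:key} and use~\eqref{eqn:margin}. This gives
\begin{align}
u(t+1)\leq\left(1-\gamma\delta+c\varrho^t\right)u(t)+\frac{\delta\eta(t)^2}{\gamma}+c\delta^2V_1. \label{eqn:rec}
\end{align}
Since $0<\gamma\delta<1$ and $\kappa(t)\to\norm{\Kb}$, for small $\delta$ we obtain
\[
\limsup_{t\to\infty}u(t)\leq\frac{V_1}{\gamma^2}\left(\alpha^2C_1^2\norm{\Kb}^2+c\gamma\delta\right)\leq\frac{2V_1}{\gamma^2}\,\alpha^2C_1^2\norm{\Kb}^2\leq2\alpha^2\left(C_1E_1\norm{\Kb}\right)^2.
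\]

\noindent{\bf Step II:} It remains to show that the limit exists, a point not addressed in~\cite{ipsg}. We use the usual coupling of two runs; compare~\cite{dieuleveut,huo}. For the data $(A,0)$, the method is the homogeneous recursion
\begin{align}
y(t+1)=\left(I-\delta K(t+1)M(t)\right)y(t). \label{eqn:hom}
\end{align}
By (c), inequality~\eqref{eqn:rec} applies to it with $V_1=0$ and the same $\gamma$. It also applies from any starting time, conditionally on the past. As $\sum_t\varrho^t<\infty$, any $j$ consecutive steps of~\eqref{eqn:hom} multiply the $L^2$ norm by at most $O(\theta^j)$, where $\theta=\sqrt{1-\gamma\delta}$.

Fix $s\geq0$. Start a second run $(x',K')$ from an independent copy of $(x(s),K(s))$, and give it the same samples as the first run. Its mean-square error at time $t$ is $u(t+s)$. The difference $y=x-x'$ follows~\eqref{eqn:hom} with the added input $-\delta\left(K(t+1)-K'(t+1)\right)g'(t)$. Now $\norm{K(t)-K'(t)}\leq4(1-\alpha\beta)^t/\beta$ by~\eqref{eqn:update}. Also, $y(0)$ and $g'(t)$ are bounded in $L^2$, uniformly in $t$ and $s$, because $u$ is bounded. The triangle inequality in $L^2$ therefore gives
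\[
\left|\sqrt{u(t)}-\sqrt{u(t+s)}\right|\leq\left(\E\norm{y(t)}^2\right)^{1/2}\leq C'\Big(\theta^t+\sum_{j=0}^{t-1}\theta^{t-1-j}(1-\alpha\beta)^j\Big),
\]
where $C'$ does not depend on $t$ or $s$. The right side tends to zero, so $\sqrt{u(t)}$ is a Cauchy sequence. \qed

\end{document}
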